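\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, top=2.5cm, bottom=2.5cm, left=2.2cm, right=2.2cm]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{A}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{{\partial\Omega}}
\newcommand{\n}{\vec{n}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\arccot}{arccot}

\title[Carrying Capacity in Mean Field Games of Controls]{Carrying Capacity in Mean Field Games of Controls with Dirichlet Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

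\begin{abstract}
When a mean field game of controls is posed with Dirichlet boundary conditions, players are removed as they reach the boundary. We ask how many of them remain over a long time horizon $T$. We first consider Lagrangians of power growth that are monotone, and strictly so with respect to the total mass. Along any family of strong solutions, the mass at time $sT$, $0<s<1$, tends to the smaller of the initial mass and a carrying capacity $M_*$, which is determined by a stationary game with state constraints and free exit. Next, we consider quadratic Lagrangians coupled through a bounded, monotone, finite-dimensional price. Under a non-degeneracy condition, we find the rate of convergence in every regime. In particular, if the initial mass exceeds $M_*>0$, then the mass at time $t$ is $M_*+\frac{c\pi}{T}\cot\frac{\pi t}{T}$ up to a lower order error, with an explicit constant $c$.
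\end{abstract}

\maketitle

\section{Introduction}

Mean field games, introduced in \cite{LL07,HMC}, model Nash equilibria among a continuum of small, indistinguishable players. In a mean field game of controls (MFGC), the players interact through the joint distribution $\mu$ of their states and controls \cite{CL,Kob}. Graber and Rosengartner \cite{GR} study these games on a bounded domain $\Omega$. With all running costs absorbed into the Hamiltonian, their Dirichlet problem reads
\begin{equation}\label{Eq: MFGC}
\begin{cases}
-u_t-\nu\Delta u+H(x,Du,\mu)=0, &(t,x)\in(0,T)\times\Omega\\
m_t-\nu\Delta m-\nabla\cdot(mD_pH(x,Du,\mu))=0, &(t,x)\in(0,T)\times\Omega\\
\mu=(I,-D_pH(\cdot,Du,\mu))\#m, &t\in[0,T]\\
u(T,x)=g(x),\qquad m(0,x)=m_0(x), &x\in\Omega\\
u=m=0, &(t,x)\in(0,T)\times\B.
\end{cases}
\end{equation}
A player who reaches $\B$ is removed, like a producer whose reserves run out in \cite{CS}; see also \cite{CF,BS}. The mass
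$$M(t)\coloneqq\int_\Omega m(t,x)\,dx$$
therefore decreases, and the monotonicity condition of \cite{GR} has to compare populations of different sizes. The same paper treats the opposite situation of invariance constraints, under which nobody reaches the boundary (cf.~\cite{PR20}).

In this article, we ask how many players remain in System \eqref{Eq: MFGC} when $T$ is large. Since the controls are unbounded, a player can stay in $\Omega$ forever at a finite cost per unit time. Whether this is worthwhile depends on how many others do the same. Thus the equilibrium itself decides whether the boundary absorbs the players or confines them.

Most results on long horizons concern games in which mass is conserved. On the torus, monotone equilibria approach a stationary ergodic game \cite{CLLP12}, and under suitable regularity and convexity they do so exponentially fast \cite{CLLP13,CP}. Time averages of MFGCs on the torus were recently studied by Graber, Matter, and Rosengartner \cite{GMR}. In the presence of absorption, Ducasse, Mazanti, and Santambrogio \cite{DMS} analyze a minimal-time game, in which everyone wants to leave and the mass tends to zero. Stationary games with state constraints and a prescribed mass are solved in \cite{PR24,GR26}, building on \cite{LL89}.

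The work closest to ours is that of Barles, Porretta, and Tabet Tchamba \cite{BPT} on a single Hamilton-Jacobi equation with Dirichlet conditions. They show that its large time behavior is governed by the sign of the ergodic constant of the state constraint problem, and that unbounded corrections appear when this constant vanishes. For a single equation, vanishing is exceptional. We will see that the game makes the constant vanish for an open set of data. We are not aware of earlier results that determine a positive surviving mass for \eqref{Eq: MFGC}, even when the players interact only through their states.

We prove two theorems. The first (Theorem \ref{Thm: Mass}) concerns Lagrangians with the power growth and monotonicity considered in \cite{GR}, where the monotonicity is assumed strict with respect to the mass. There is a number $M_*$, independent of $m_0$ and $g$, such that any family of strong solutions satisfies
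$$\lim_{T\to\infty}M(sT)=\min\{M(0),M_*\},\qquad 0<s<1.$$
Limits of the time averages of $\mu$ are equilibria of a stationary game with state constraints. If $0<M_*<M(0)$, the survivors make exactly zero profit in that game. Zero-profit conditions are familiar from models of industry dynamics, where they express free entry \cite{Hop}. Here nobody can enter, and the condition emerges from the absorption.

The second theorem (Theorem \ref{Thm: Rates}) gives sharp asymptotics for quadratic Lagrangians coupled through a bounded, monotone price in $\R^k$, which need not derive from a potential. Let $R(M)$ be the profit rate in the stationary game with mass $M$. Under a non-degeneracy condition, $R$ is strictly decreasing, and we determine the rate of convergence in all cases. The most interesting case is $R(M_*)=0$ with $0<M_*<M(0)$. Then, as $\tau\approx\min\{t,T-t\}$ becomes large,
\begin{equation}\label{Eq: Cot}
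M(t)=M_*+\frac{4\nu}{|R'(M_*)|}\,\frac{\pi}{T}\cot\frac{\pi t}{T}+O\left(\frac{\log\tau}{\tau^2}\right).
\end{equation}
The correction does not depend on $m_0$ or $g$, and it depends on the domain and the costs only through $R'(M_*)$. In particular, the convergence is not exponential, although the game is smooth and monotone. The excess population decays like $1/t$, the mass crosses $M_*$ near $t=T/2$, and $u(sT,x)=-4\nu\log T+O(1)$ for $x\in\Omega$.

The first theorem takes the existence of strong solutions as a hypothesis; for that question we refer to \cite{GR}. For the second, we prove existence and uniqueness ourselves. We do not obtain rates for subquadratic Hamiltonians or for unbounded prices.

After fixing notation and the notion of solution below, we prove the first theorem in Section \ref{Sec: Mass} by comparing the equilibrium with explicit flows of measures. In Section \ref{Sec: Rates}, we prove the second by reducing the system, with a controlled error, to two ordinary differential equations.

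\subsection{Notation and Preliminaries}

Throughout, $\nu>0$ and $\Omega\subset\R^n$ is a bounded, connected open set with smooth boundary. We write $d(x)$ for the distance to $\B$, $\n$ for the outward normal, and $Q=(0,T)\times\Omega$. The space $W^{1,2}_r(Q)$ is the parabolic Sobolev space of \cite{LSU}. Positive constants $c,C$, and those implied by $O(\cdot)$, never depend on $T$, $t$, or $g$. We write $X\asymp Y$ when $cY\le X\le CY$.

Fix $q\in(1,2]$ and let $q'=q/(q-1)$. For a non-negative Borel measure $\mu$ on $\overline\Omega\times\R^n$, we denote its total mass by $\|\mu\|$ and its first marginal by $m_\mu$. Let $\mathfrak M$ be the set of such measures with
$$\|\mu\|\le1,\qquad \Lambda_{q'}(\mu)^{q'}\coloneqq\int|\alpha|^{q'}d\mu(x,\alpha)<\infty.$$
Brackets denote the integral of a function against a measure or a density. We abbreviate $L(\mu)=L(\cdot,\cdot,\mu)$, so that $\ip{L(\mu)}{\eta}=\int L(x,\alpha,\mu)\,d\eta(x,\alpha)$.

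We use two published results in addition to standard linear theory. The first is the finite-dimensional Hartman-Stampacchia theorem \cite{HS}: if $\mathcal K$ is compact and convex and $F$ maps $\mathcal K$ continuously into the dual space, then some $\mu\in\mathcal K$ satisfies $\ip{F(\mu)}{\eta-\mu}\ge0$ for all $\eta\in\mathcal K$. The second is a special case of the two-sided heat kernel estimates in \cite{CKP}.

\begin{theorem}\label{Thm: Kernel}
Let $V$ be a vector field and $V_0$ a function on $\R\times\Omega$, both bounded by $N$. For $1\le s-t\le2$, the Dirichlet Green function of $\partial_t+\nu\Delta+V\cdot D+V_0$ between the times $t$ and $s$ is comparable to $d(x)d(y)$, with constants depending only on $\nu$, $\Omega$, and $N$.
\end{theorem}

The zero-order term, which is absent in \cite{CKP}, changes the Green function by a factor between $e^{-2N}$ and $e^{2N}$.

\subsection{The System of PDE}

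The Hamiltonian is $H(x,p,\mu)=\sup_{\alpha}\{-\alpha\cdot p-L(x,\alpha,\mu)\}$. We always make the following assumption on the data.

\begin{assumption}\label{A: Data}
The density $m_0\ge0$ is H\"older continuous on $\overline\Omega$, vanishes on $\B$, and has mass $M_0\in(0,1]$. The terminal cost $g$ vanishes on $\B$ and satisfies $\|g\|_{C^2(\overline\Omega)}\le C_0$. It may depend on $T$.
\end{assumption}

Since the estimates are uniform in $g$, they also apply to solutions with a terminal cost $g(\cdot,m(T))$ that satisfies this bound.

\begin{definition}
A triple $(u,m,\mu)$ is a strong solution of \eqref{Eq: MFGC} if
\begin{enumerate}
\item $u\in W^{1,2}_r(Q)$ for all $r<\infty$, and $u$ satisfies the first equation a.e.\ and its boundary and terminal conditions pointwise;
\item the feedback $\alpha^*(t,x)\coloneqq-D_pH(x,Du(t,x),\mu(t))$ is continuous on $\overline Q$;
\item $m\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$ is the weak solution of the second equation with $m(0)=m_0$, and $\mu(t)=(I,\alpha^*(t))\#m(t)$ for all $t$.
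\end{enumerate}
\end{definition}

\begin{remark}
The density $m(t)/M_0$ is that of the diffusion $dX=\alpha^*dt+\sqrt{2\nu}\,dW$, started from $m_0/M_0$ and killed on $\B$. Hence $M$ is non-increasing, and It\^o's formula for the stopped process gives
\begin{equation}\label{Eq: Ito}
\left|\int_{t_1}^{t_2}\ip{\nu\Delta\varphi+\alpha\cdot D\varphi}{\mu(t)}\,dt\right|\le2\|\varphi\|_{L^\infty(\Omega)}\qquad\text{for all }\varphi\in C^\infty(\R^n).
\end{equation}
\end{remark}

\section{The Surviving Mass with Monotone Coupling}\label{Sec: Mass}

For $M\in(0,1]$, let $\cS_M$ be the convex set of all $\eta\in\mathfrak M$ such that $\|\eta\|\le M$ and
\begin{equation}\label{Eq: Invariant}
\ip{\nu\Delta\varphi+\alpha\cdot D\varphi}{\eta}=0\qquad\text{for all }\varphi\in C^\infty(\R^n).
\end{equation}
These are the occupation measures of ergodic control \cite{Sto}. No boundary condition is imposed on $\varphi$, so they describe stationary populations that stay in $\Omega$ by means of their controls alone.

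\subsection{Assumptions}

In this section, we assume the following in addition to A\ref{A: Data}.

\begin{assumption}\label{A: Continuity}
The Lagrangian $L:\overline\Omega\times\R^n\times\mathfrak M\to\R$ is Borel measurable, continuous in $(x,\alpha)$, and strictly convex in $\alpha$. If $\int(1+|\alpha|^{q'})\,d|\mu_k-\mu|\to0$, then $L(\mu_k)\to L(\mu)$ locally uniformly.
\end{assumption}
\begin{assumption}\label{A: Growth}
$C_0^{-1}|\alpha|^{q'}-C_0(1+\Lambda_{q'}(\mu)^{q'})\le L(x,\alpha,\mu)\le C_0(1+|\alpha|^{q'}+\Lambda_{q'}(\mu)^{q'})$.
\end{assumption}
\begin{assumption}\label{A: Monotone}
$\ip{L(\mu_1)-L(\mu_2)}{\mu_1-\mu_2}\ge0$ for all $\mu_1,\mu_2\in\mathfrak M$. If equality holds and $\mu_1,\mu_2\in\cS_1$, then $\|\mu_1\|=\|\mu_2\|$.
\end{assumption}

For example, the second part of A\ref{A: Monotone} holds if $L$ is the sum of a monotone Lagrangian and a strictly increasing function of $\|\mu\|$. It cannot be omitted (see Remark \ref{Rmk: Strictness}).

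\subsection{The Stationary Problem}

\begin{definition}
A measure $\bar\mu\in\cS_M$ is a free-exit equilibrium with cap $M$ if
$$\ip{L(\bar\mu)}{\eta-\bar\mu}\ge0\qquad\text{for all }\eta\in\cS_M.$$
\end{definition}

If $\bar\mu\ne0$, then $\bar\mu/\|\bar\mu\|$ minimizes the average of $L(\bar\mu)$ among probability measures in $\cS_1$. This is the occupation measure form of an ergodic equilibrium with state constraints. Taking $\eta$ to be a multiple of $\bar\mu$ shows that the profit $-\ip{L(\bar\mu)}{\bar\mu}$ is non-negative, and that it is zero if $\|\bar\mu\|<M$.

The next lemma uses Minty's method \cite{Min}; see \cite{FG} for its use in mean field games.

\begin{lemma}\label{Lem: Stationary}
Assume A\ref{A: Continuity}-\ref{A: Monotone} hold.
\begin{enumerate}
\item If $\mu\in\cS_M$ and $\ip{L(\eta)}{\mu-\eta}\le0$ for all $\eta\in\cS_M$, then $\mu$ is a free-exit equilibrium with cap $M$.
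\item There is $M_*\in[0,1]$ such that, for every $M\in(0,1]$, free-exit equilibria with cap $M$ exist and all have mass $\min\{M,M_*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Replace $\eta$ by $\mu+\varepsilon(\eta-\mu)$, divide by $\varepsilon$, and let $\varepsilon\to0$, using A\ref{A: Continuity}-\ref{A: Growth} and dominated convergence.

(2) For $\eta\in\cS_M$, let $\mathcal C_\eta=\{\mu\in\cS_M:\ip{L(\eta)}{\mu-\eta}\le0\}$. By A\ref{A: Growth}, $\Lambda_{q'}$ is bounded on $\mathcal C_\eta$. Since $q'>1$ and $L(\eta)$ is continuous and bounded below, $\mathcal C_\eta$ is narrowly compact. Given $\eta_1,\dots,\eta_N\in\cS_M$, the Hartman-Stampacchia theorem gives $\mu$ in their convex hull with $\ip{L(\mu)}{\eta_i-\mu}\ge0$ for all $i$. By monotonicity, $\mu\in\bigcap_i\mathcal C_{\eta_i}$. Hence all of the sets $\mathcal C_\eta$ have a common point, which is an equilibrium by (1).

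Two equilibria $\mu_1,\mu_2$ with the same cap satisfy $\ip{L(\mu_1)-L(\mu_2)}{\mu_1-\mu_2}\le0$, so they have the same mass. Let $M_*$ be this mass for cap $1$. If $M\ge M_*$, an equilibrium with cap $1$ is also one with cap $M$. Suppose that $M<M_*$ and that an equilibrium $\bar\mu$ with cap $M$ has mass less than $M$. Testing with $\bar\mu+\varepsilon(\eta-\bar\mu)$ for $\eta\in\cS_1$ and small $\varepsilon$ shows that it is an equilibrium with cap $1$, a contradiction.
\end{proof}

We call $M_*$ the \textit{carrying capacity}. It depends only on $\Omega$, $\nu$, and $L$.

\begin{lemma}\label{Lem: Marginal}
If $\eta\in\cS_1$, then $m_\eta$ has a density in $L^r(\Omega)$ for some $r>1$, and \eqref{Eq: Invariant} holds for $\varphi\in W^{2,r'}(\Omega)$ whenever $r'$ is large enough.
\end{lemma}

\begin{proof}
Equation \eqref{Eq: Invariant} says that $\nu\Delta m_\eta=\nabla\cdot w$ in $\R^n$, where $w=\int\alpha\,\eta(\cdot,d\alpha)$ is a finite vector measure. Both measures have compact support, so $\nu m_\eta$ is the convolution of $w$ with the gradient of the fundamental solution of the Laplacian. This gradient is in $L^r_{loc}$ for $r<n/(n-1)$. The last claim follows by density, since $W^{2,r'}(\Omega)\subset C^1(\overline\Omega)$ for $r'>n$.
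\end{proof}

\subsection{A Priori Estimates}

Let $(u,m,\mu)$ be a strong solution. For a.e.\ $(t,x)$ and all $\alpha\in\R^n$,
\begin{equation}\label{Eq: Fenchel}
u_t+\nu\Delta u+\alpha\cdot Du+L(x,\alpha,\mu(t))\ge0,
\end{equation}
with equality when $\alpha=\alpha^*(t,x)$. Integrating against a flow of measures $\eta(t)$ gives
\begin{equation}\label{Eq: Verification}
\ip{u(t_1)}{m_{\eta(t_1)}}\le\ip{u(t_2)}{m_{\eta(t_2)}}+\int_{t_1}^{t_2}\ip{L(\mu(t))}{\eta(t)}\,dt
\end{equation}
in each of the following cases.
\begin{enumerate}
\item[(a)] $\eta(t)$ is a constant element of $\cS_1$. Here we use Lemma \ref{Lem: Marginal}.
\item[(b)] $\eta(t)=(I,\tilde\alpha(t))\#\tilde m(t)$, where $\tilde\alpha$ is bounded and $\tilde m\ge0$ solves $\tilde m_t-\nu\Delta\tilde m+\nabla\cdot(\tilde\alpha\tilde m)=0$ with Dirichlet conditions. By approximation, the initial density may be any non-negative $L^1$ function. Equality holds for $\eta=\mu$.
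\item[(c)] $\eta(t)$ is as in (b), except that $\tilde m$ and $\tilde\alpha\tilde m$ are smooth and compactly supported in $\Omega$, and only $\Lambda_{q'}(\eta(t))$ is required to be bounded.
\end{enumerate}

Our first estimate comes from comparison with the zero control, as in \cite{Kob,GR}.

\begin{lemma}\label{Lem: Energy}
Assume A\ref{A: Data}-\ref{A: Monotone} hold and $T\ge1$. Then $\int_0^T\Lambda_{q'}(\mu(t))^{q'}dt+\|u\|_\infty\le CT$.
\end{lemma}

\begin{proof}
Let $\eta(t)=h(t)\otimes\delta_0$, where $h$ solves $h_t=\nu\Delta h$ with Dirichlet conditions and $h(0)=m_0$. By \eqref{Eq: Verification} for $\eta$ and for $\mu$, and by monotonicity,
$$\int_0^T\ip{L(\eta(t))}{\mu(t)-\eta(t)}\,dt\le\int_0^T\ip{L(\mu(t))}{\mu(t)-\eta(t)}\,dt\le2C_0.$$
Since $\Lambda_{q'}(\eta(t))=0$, A\ref{A: Growth} gives the bound on the integral. Applying the maximum principle to \eqref{Eq: Fenchel} with $\alpha=0$ and with $\alpha=\alpha^*$ gives $\|u\|_\infty\le C_0+C_0\int_0^T(1+\Lambda_{q'}(\mu)^{q'})\,dt$.
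\end{proof}

\begin{lemma}\label{Lem: Bridge}
Let $m^0,m^1\in L^1(\Omega)$ be non-negative with the same mass $M\le1$, and let $\varepsilon>0$. There is a flow $(\tilde\eta(t))_{0\le t\le1}$ of type (c) with $\|\tilde\eta(t)\|\le M$ and $\|m_{\tilde\eta(i)}-m^i\|_{L^1}\le\varepsilon$ for $i=0,1$.
\end{lemma}

\begin{proof}
We may assume $M>0$. Choose non-negative $a_0,a_1\in C_c^\infty(\Omega)$ with a common mass less than $M$ and with $\|a_i-m^i\|_{L^1}\le\varepsilon/2$. Since $\Omega$ is connected, there is $F\in C_c^\infty(\Omega;\R^n)$ with $\nabla\cdot F=a_0-a_1$. Let $\chi\in C_c^\infty(\Omega;[0,1])$ equal $1$ near the supports of $a_0,a_1,F$. For an integer $N\ge q'$ and a small $\varepsilon'>0$, put
$$\tilde m(t)=(1-t)a_0+ta_1+\varepsilon'\chi^N,\qquad\tilde\alpha=(\nu D\tilde m+F)/\tilde m\quad\text{on }\{\chi>0\}.$$
The Fokker-Planck equation holds by the choice of $F$. The function $|\tilde\alpha|^{q'}\tilde m$ is bounded on $\{\chi=1\}$, and elsewhere it is a constant multiple of $|D\chi|^{q'}\chi^{N-q'}$.
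\end{proof}

\subsection{Convergence}

\begin{theorem}\label{Thm: Mass}
Assume A\ref{A: Data}-\ref{A: Monotone} hold. Let $(u^T,m^T,\mu^T)$ be strong solutions of \eqref{Eq: MFGC} for a sequence of horizons $T\to\infty$, and let $M^T(t)$ be the mass of $m^T(t)$. Then
$$M^T(sT)\to\min\{M_0,M_*\}\qquad\text{for every }s\in(0,1).$$
Moreover, the averages $\frac1T\int_0^T\mu^T(t)\,dt$ are narrowly precompact, and each limit point is a free-exit equilibrium with cap $M_0$.
\end{theorem}

\begin{proof}
Fix $s$ and put $s_1=s$, $s_2=1-s$, $T_1=0$, $T_2=sT$, $T_3=T$. Let $\hat\mu_i^T$ be the average of $\mu^T$ over $[T_i,T_{i+1}]$. By Lemma \ref{Lem: Energy}, these measures have bounded moments of order $q'$, so along a subsequence they converge narrowly to measures $\hat\mu_i$. By \eqref{Eq: Ito} and the monotonicity of $M^T$, the pair $(\hat\mu_1,\hat\mu_2)$ belongs to the convex set
$$\mathcal K=\{(\eta_1,\eta_2)\in\cS_{M_0}\times\cS_{M_0}:\|\eta_2\|\le\|\eta_1\|\}.$$

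\textit{A competing flow:} Fix $(\eta_1,\eta_2)\in\mathcal K$ and $\varepsilon>0$. Let $m^0=m_0$ and $m^i=m_{\eta_i}$, and choose $\lambda_i\in[0,1]$ so that $\lambda_im^{i-1}$ and $m^i$ have the same mass. Let $\tilde\eta_i$ be the flow from $\lambda_im^{i-1}$ to $m^i$ given by Lemma \ref{Lem: Bridge}. Let $h_i(t)$ be zero for $t<T_i$, and for $t\ge T_i$ let it be the Dirichlet heat flow starting from $(1-\lambda_i)m^{i-1}$. For large $T$, define
$$\eta(t)=(h_1(t)+h_2(t))\otimes\delta_0+
\begin{cases}
\tilde\eta_i(t-T_i),&T_i\le t<T_i+1\\
\eta_i,&T_i+1\le t<T_{i+1}.
\end{cases}$$
Then $\|\eta(t)\|\le M_0$. Add the inequalities \eqref{Eq: Verification} for the pieces of $\eta$ and subtract the equality for $\mu^T$. Each of the four endpoints of $\tilde\eta_1,\tilde\eta_2$ causes an error of at most $\varepsilon\|u^T\|_\infty$. By monotonicity and Lemma \ref{Lem: Energy},
\begin{equation}\label{Eq: Competitor}
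\int_0^T\ip{L(\eta(t))}{\mu^T(t)-\eta(t)}\,dt\le\int_0^T\ip{L(\mu^T(t))}{\mu^T(t)-\eta(t)}\,dt\le2C_0+C\varepsilon T,
\end{equation}
where $C$ does not depend on $\varepsilon$.

\textit{Passing to the limit:} The moments $\Lambda_{q'}(\eta(t))$ are bounded independently of $t$ and $T$, so $L(\eta(t))\ge-N$ for some constant $N$. The heat flows decay exponentially in $L^1$. Thus, for $t\in[T_i,T_{i+1})$ and $t-T_i\to\infty$, A\ref{A: Continuity}-\ref{A: Growth} show that $L(\eta(t))\to L(\eta_i)$ locally uniformly and $\ip{L(\eta(t))}{\eta(t)}\to\ip{L(\eta_i)}{\eta_i}$, uniformly in $T$. For a compactly supported continuous function $\chi(\alpha)$ with values in $[0,1]$, it follows that
$$\liminf_{T\to\infty}\frac1T\int_0^T\ip{L(\eta(t))+N}{\mu^T(t)}\,dt\ge\sum_is_i\ip{\chi(L(\eta_i)+N)}{\hat\mu_i}.$$
Divide \eqref{Eq: Competitor} by $T$, and let $T\to\infty$, $\chi\uparrow1$, and $\varepsilon\to0$ in this order. We obtain
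\begin{equation}\label{Eq: Minty}
\sum_is_i\ip{L(\eta_i)}{\hat\mu_i-\eta_i}\le0\qquad\text{for all }(\eta_1,\eta_2)\in\mathcal K.
\end{equation}

\textit{Identifying the limit:} Taking $\eta_1=\eta_2$ in \eqref{Eq: Minty}, Lemma \ref{Lem: Stationary}(1) shows that $s_1\hat\mu_1+s_2\hat\mu_2$ is a free-exit equilibrium with cap $M_0$. Call it $\bar\mu$. The argument of Lemma \ref{Lem: Stationary}(1), applied on $\mathcal K$, gives $\sum_is_i\ip{L(\hat\mu_i)}{\bar\mu-\hat\mu_i}\ge0$. Since also $\ip{L(\bar\mu)}{\hat\mu_i-\bar\mu}\ge0$, we have
$$\sum_is_i\ip{L(\hat\mu_i)-L(\bar\mu)}{\hat\mu_i-\bar\mu}\le0.$$
By A\ref{A: Monotone}, $\|\hat\mu_1\|=\|\hat\mu_2\|=\|\bar\mu\|=\min\{M_0,M_*\}$. As $\|\hat\mu_2^T\|\le M^T(sT)\le\|\hat\mu_1^T\|$, and the argument applies to every subsequence, the proof is complete.
\end{proof}

\section{Sharp Asymptotics for Quadratic Lagrangians}\label{Sec: Rates}

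\subsection{Assumptions}

We now take $q=2$ and replace A\ref{A: Continuity}-\ref{A: Monotone} by a price interaction similar to that of \cite{BHP}.

\begin{assumption}\label{A: Price}
The Lagrangian has the form
$$L(x,\alpha,\mu)=\tfrac12|\alpha|^2+b(x)\cdot\alpha+f(x)+P(Z(\mu))\cdot(\zeta(x)+\sigma(x)\alpha),\qquad Z(\mu)=\int(\zeta+\sigma\alpha)\,d\mu,$$
where $b,f,\zeta,\sigma$ are smooth on $\overline\Omega$ with values in $\R^n,\R,\R^k,\R^{k\times n}$. The map $P\in C^2(\R^k;\R^k)$ is bounded, and $v\cdot DP(z)v>0$ for all $z$ and all $v\ne0$.
\end{assumption}

Let $\mathcal B$ be a closed ball containing the range of $P$. For a price $\xi\in\R^k$, put $b_\xi=b+\sigma^*\xi$ and $f_\xi=f+\zeta\cdot\xi$, and define
$$L_\xi=\tfrac12|\alpha|^2+b_\xi\cdot\alpha+f_\xi,\qquad A_\xi=\nu\Delta-b_\xi\cdot D+\tfrac1{2\nu}\left(\tfrac12|b_\xi|^2-f_\xi\right),\qquad\alpha_\xi[\phi]=2\nu\frac{D\phi}{\phi}-b_\xi.$$
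We use the Hopf-Cole transformation, as in \cite{Gue}, through two identities that follow by direct computation. If $\phi>0$ and $U=-2\nu\log\phi$, then for all $\alpha\in\R^n$,
\begin{equation}\label{Eq: Square}
U_t+\nu\Delta U+\alpha\cdot DU+L_\xi(x,\alpha)=\tfrac12|\alpha-\alpha_\xi[\phi]|^2-2\nu\frac{\phi_t+A_\xi\phi}{\phi}.
\end{equation}
If $A_\xi^*$ denotes the formal adjoint, then
\begin{equation}\label{Eq: Flux}
\nabla\cdot\big(\nu D(\phi\psi)-\alpha_\xi[\phi]\,\phi\psi\big)=\phi A_\xi^*\psi-\psi A_\xi\phi.
\end{equation}
The value of $Z$ at the measure $(I,\alpha_\xi[\phi])\#(\phi\psi)$ is the bilinear expression
$$\cZ_\xi(\phi,\psi)=\int_\Omega\big((\zeta-\sigma b_\xi)\phi+2\nu\sigma D\phi\big)\psi\,dx.$$

Let $\rho(\xi)/2\nu$ be the principal Dirichlet eigenvalue of $A_\xi$. Let $\phi_\xi$ and $\psi_\xi$ be the positive eigenfunctions of $A_\xi$ and $A_\xi^*$ with $\int\phi_\xi=\ip{\phi_\xi}{\psi_\xi}=1$. The eigenvalue is simple, so these objects depend smoothly on $\xi$. By Hopf's lemma, $\phi_\xi\asymp d\asymp\psi_\xi$ for $\xi\in\mathcal B$. Put $\eta_\xi=(I,\alpha_\xi[\phi_\xi])\#(\phi_\xi\psi_\xi)$.

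\begin{assumption}\label{A: Nondegenerate}
$Z(\eta_{P(0)})\ne0$.
\end{assumption}

This holds, for instance, if one component of $\zeta+\sigma\alpha$ is a positive function of $x$ alone. It excludes games in which a stationary population has no effect on the price.

\subsection{The Stationary Problem and the Main Estimate}

\begin{lemma}\label{Lem: Branch}
Assume A\ref{A: Price}-\ref{A: Nondegenerate} hold.
\begin{enumerate}
\item $\rho(\xi)$ is the maximum of $-\ip{L_\xi}{\eta}$ over probability measures $\eta\in\cS_1$, and it is attained at $\eta_\xi$. In particular, $\rho$ is convex and $\nabla\rho(\xi)=-Z(\eta_\xi)$.
\item For each $M\in[0,1]$, there is a unique $\xi_M$ with $\xi_M=P(MZ(\eta_{\xi_M}))$. The map $M\mapsto\xi_M$ is $C^2$, and $R(M)\coloneqq\rho(\xi_M)$ satisfies $R'<0$ on $[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) For $(\phi,\psi)=(\phi_\xi,\psi_\xi)$, the vector field in \eqref{Eq: Flux} is divergence free and vanishes on $\B$, as does $\phi_\xi\psi_\xi$. Also $|\alpha_\xi[\phi_\xi]|^2\phi_\xi\psi_\xi$ is bounded. Hence $\eta_\xi\in\cS_1$. For a probability measure $\eta\in\cS_1$, integrating \eqref{Eq: Square} with $\phi=\phi_\xi+\varepsilon$ gives
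$$\ip{L_\xi}{\eta}=\frac12\int|\alpha-\alpha_\xi[\phi_\xi+\varepsilon]|^2d\eta-\int\frac{\rho(\xi)\phi_\xi+2\nu\varepsilon A_\xi1}{\phi_\xi+\varepsilon}\,dm_\eta.$$
As $\varepsilon\to0$, the last integral tends to $\rho(\xi)$ by Lemma \ref{Lem: Marginal} and dominated convergence. The first integral tends to zero if $\eta=\eta_\xi$. Thus $\rho$ is a maximum of affine functions of $\xi$, and the formula for its gradient follows.

(2) Existence follows from Brouwer's theorem on $\mathcal B$. If $\xi,\xi'$ are two solutions, then $z=-M\nabla\rho(\xi)$ and $z'=-M\nabla\rho(\xi')$ satisfy $(P(z)-P(z'))\cdot(z-z')\le0$ by convexity. Hence $z=z'$ and $\xi=\xi'$.

The equation $z+M\nabla\rho(P(z))=0$ has Jacobian $I+MD^2\rho\,DP$. If $v$ is in its kernel, multiplying by $DPv$ gives $v\cdot DPv\le0$, so $v=0$. The implicit function theorem gives the regularity. Denoting derivatives in $M$ by dots, we have $\dot z+MD^2\rho\,\dot\xi=-\nabla\rho$ and $\dot\xi=DP\dot z$. Therefore
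$$R'=\nabla\rho\cdot\dot\xi=-\dot z\cdot DP\dot z-M\dot\xi\cdot D^2\rho\,\dot\xi.$$
This is negative unless $\dot z=0$. In that case $\nabla\rho(\xi_M)=0$ and $\xi_M=P(0)$, contrary to A\ref{A: Nondegenerate}.
\end{proof}

Thus $M\eta_{\xi_M}$ is a stationary equilibrium of mass $M$, and $R(M)$ is its profit per player and per unit time. If $R(M)=0$, it is a free-exit equilibrium for every cap that is at least $M$, so we again denote a zero of $R$ by $M_*$. We write
$$\phi^M=\phi_{\xi_M},\qquad\psi^M=\psi_{\xi_M},\qquad K(M)=\nu\int_\B|\partial_{\n}\psi^M|\,dS,\qquad\tau=2+\min\{t,T-t\}.$$

\begin{theorem}\label{Thm: Rates}
Assume A\ref{A: Data}, A\ref{A: Price}, and A\ref{A: Nondegenerate} hold. For every $T>0$, System \eqref{Eq: MFGC} has a unique strong solution. For $T\ge4$, it satisfies the following.
\begin{enumerate}
\item If $R(0)<0$, then $M(t)\asymp e^{R(0)t/2\nu}$ for $0\le t\le T$.
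\item If $R(M_0)>0$, then $M_0-M(t)\asymp e^{-R(M_0)(T-t)/2\nu}$ for $3\le t\le T$.
\item Otherwise, $R$ has a unique zero $M_*\in[0,M_0]$. Put $\lambda=|R'(M_*)|/4\nu$ and
$$(\Theta_0,\Theta_1)=
\begin{cases}
(0,\pi/2),&M_*=0\\
(0,\pi),&0<M_*<M_0\\
(\pi/2,\pi),&M_*=M_0,
\end{cases}
\qquad\omega_T=\frac{\Theta_1-\Theta_0}{T},\qquad\Theta_T(t)=\Theta_0+\omega_Tt.$$
There is $C$ such that, for $C\le t\le T-C$,
\begin{gather}
M(t)=M_*+\frac{\omega_T}{\lambda}\cot\Theta_T(t)+O\left(\frac{\log\tau}{\tau^2}\right),\label{Eq: Mass Law}\\
-M'(t)=\frac{\omega_T^2}{\lambda\sin^2\Theta_T(t)}\left(1+O\left(\frac{\log\tau}{\tau}\right)\right),\label{Eq: Exit Law}\\
|P(Z(\mu(t)))-\xi_{M(t)}|+\|m(t)-M(t)\phi^{M(t)}\psi^{M(t)}\|_{C^1(\overline\Omega)}\le C\tau^{-2}.\label{Eq: Density Law}
\end{gather}
If $M_*>0$, then for the same $t$ and uniformly in $x\in\overline\Omega$,
\begin{equation}\label{Eq: Value Law}
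u(t,x)=-2\nu\log\left(1+\lambda M_*K(M_*)\,\phi^{M_*}(x)\,\frac{\sin^2\Theta_T(t)}{\omega_T^2}\right)+O\left(\frac{\log\tau}{\tau}\right).
\end{equation}
\end{enumerate}
\end{theorem}

When $0<M_*<M_0$, formula \eqref{Eq: Mass Law} is \eqref{Eq: Cot}. Letting $T\to\infty$ first, any limit of the masses satisfies $M(t)=M_*+1/(\lambda t)+O(t^{-2}\log t)$.

\subsection{Example (Cournot)}

Let $\Omega=(0,1)$. A firm receives a good at a rate $h_0>0$ and sells it at a rate $h\in\R$, so that its inventory has drift $\alpha=h_0-h$. It closes when the inventory runs out or overflows. Its running cost is
$$\tfrac12h^2+F-h\,\Pi\Big(\int h\,d\mu\Big),$$
where $F$ is a fixed cost and the inverse demand $\Pi\in C^2(\R)$ is bounded with $\Pi'<0$. This is A\ref{A: Price} with $b=-h_0$, $f=F+h_0^2/2$, $\zeta=h_0$, $\sigma=-1$, and $P=-\Pi$. Here $\rho(\xi)=-2\nu^2\pi^2-f-h_0\xi$, so A\ref{A: Nondegenerate} holds and
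$$R(M)=h_0\Pi(h_0M)-F-\tfrac12h_0^2-2\nu^2\pi^2.$$
The last term is the cost of staying away from the boundary. If $R(0)>0>R(M_0)$, the industry shrinks to the zero $M_*$ of $R$ according to \eqref{Eq: Cot}, with $R'(M_*)=h_0^2\Pi'(h_0M_*)$.

\subsection{Existence and Uniqueness}

\begin{proposition}\label{Prop: Existence}
Under A\ref{A: Data} and A\ref{A: Price}, System \eqref{Eq: MFGC} has a unique strong solution.
\end{proposition}

\begin{proof}
Given $\xi\in C([0,T];\mathcal B)$, solve
\begin{equation}\label{Eq: phi}
\phi_t+A_{\xi(t)}\phi=0,\qquad\phi|_\B=1,\qquad\phi(T)=e^{-g/2\nu}.
\end{equation}
Put $u=-2\nu\log\phi$, and let $m$ solve the Fokker-Planck equation with drift $-Du-b_{\xi(t)}$. For fixed $T$, $\phi$ is bounded below and bounded in every $W^{1,2}_r(Q)$, uniformly in $\xi$. So $Du$ ranges in a compact subset of $C(\overline Q)$. By the energy estimate, $m$ is bounded in $L^\infty(0,T;L^2)$ and $m_t$ in $L^2(0,T;H^{-1})$. Consequently
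$$z_0(t)=\int_\Omega(\zeta-\sigma(Du+b))m\,dx,\qquad N(t)=\int_\Omega\sigma\sigma^*m\,dx\ge0$$
range in compact sets of continuous functions. They depend continuously on $\xi$, by uniqueness for the two linear problems.

As in Lemma \ref{Lem: Branch}(2), the equation $\tilde\xi=P(z_0-N\tilde\xi)$ has a unique solution in $\mathcal B$, which is therefore continuous in $(z_0,N)$. Schauder's theorem gives a fixed point of $\xi\mapsto\tilde\xi$. By \eqref{Eq: Square}, it defines a strong solution.

For two strong solutions, apply \eqref{Eq: Verification} to each value function with the flow of the other solution, and add. This gives $\int_0^T(P(Z(\mu_1))-P(Z(\mu_2)))\cdot(Z(\mu_1)-Z(\mu_2))\,dt\le0$. Hence the prices coincide, and so do the solutions.
\end{proof}

\subsection{Linear Estimates}

Let $\xi:\R\to\mathcal B$ be any continuous function. The constants in this subsection do not depend on it. For $t<s$, let $S(t,s)F$ be the value at time $t$ of the solution of $v_t+A_{\xi(t)}v=0$ with $v|_\B=0$ and $v(s)=F$. We have
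\begin{align}
\|S(t,s)F\|_{C^1}&\le C(s-t)^{-1/2}\|F\|_\infty&&\text{for }0<s-t\le2,\label{Eq: Smoothing}\\
S(t,s)F&\asymp\ip{F}{d}\,d&&\text{for }1\le s-t\le2,\ F\ge0.\label{Eq: Positivity}
\end{align}
The first estimate follows from the same estimate for the heat semigroup by Duhamel's formula and Gronwall's inequality. The second is Theorem \ref{Thm: Kernel}. Both also hold for the adjoint $S(t,s)^*$, which solves $v_t=A_{\xi(t)}^*v$ forward in time.

The next lemma is a form of exponential separation for the principal Floquet bundle (see \cite{HPS}). We give a proof because we need these particular $C^1$ estimates.

\begin{lemma}\label{Lem: Floquet}
There are positive solutions of $\Phi_t+A_{\xi(t)}\Phi=0$ and $\Psi_t=A^*_{\xi(t)}\Psi$ on $\R\times\Omega$ that vanish on $\B$ and satisfy $\ip{\Phi}{\Psi}=1$. Put
$$j(t)=\Big(\int_\Omega\Phi(t)\,dx\Big)^{-1},\qquad\hat\Phi=j\Phi,\qquad\hat\Psi=\Psi/j.$$
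There is $\gamma>0$ such that the following hold with $\kappa(r)=|r|^{-1/2}e^{-\gamma|r|}$.
\begin{enumerate}
\item $\hat\Phi\asymp d\asymp\hat\Psi$ and $\|\hat\Phi\|_{C^1}+\|\hat\Psi\|_{C^1}\le C$. Also $j'/j=\int_\Omega A_{\xi(t)}\hat\Phi\,dx$ is bounded.
\item For $t<s$, both $S(t,s)F-\ip{F}{\Psi(s)}\Phi(t)$ and $S(t,s)^*F-\ip{F}{\Phi(t)}\Psi(s)$ have $C^1$ norm at most $C\kappa(s-t)\frac{j(s)}{j(t)}\|F\|_\infty$.
\item For every $\bar\xi\in\mathcal B$, $\|\hat\Phi(t)-\phi_{\bar\xi}\|_{C^1}+\|\hat\Psi(t)-\psi_{\bar\xi}\|_{C^1}\le C(\kappa*|\xi-\bar\xi|)(t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By \eqref{Eq: Positivity}, the functions $S(t,s)d/\int S(0,s)d\,dx$ are comparable to $d$, locally uniformly in $t$ as $s\to\infty$. Parabolic estimates give a subsequential limit $\Phi$. We construct $\Psi$ in the same way, and normalize it using the fact that $\ip{\Phi}{\Psi}$ is constant. The bounds follow from \eqref{Eq: Smoothing}-\eqref{Eq: Positivity}. The formula for $j'/j$ follows by integrating the equation. Note that, by the divergence theorem, $\int A_\xi v\,dx$ is a locally Lipschitz function of $(\xi,v)\in\R^k\times C^1(\overline\Omega)$.

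(2) For $s-t\le2$, use \eqref{Eq: Smoothing} and (1). Otherwise, let $h(t')=S(t',s)F/\Phi(t')$, so that $\|h(s-1)\|_\infty\le Cj(s)\|F\|_\infty$. The maps $h\mapsto S(t',s')(h\Phi(s'))/\Phi(t')$ are Markov operators. When $s'=t'+1$, their kernels are at least $c\,d(y)^2$ by \eqref{Eq: Positivity}, so they reduce the oscillation by a fixed factor. The oscillation of $h(t+1)$ is thus at most $Ce^{-2\gamma(s-t)}j(s)\|F\|_\infty$ for some $\gamma>0$. Its mean against the probability density $\Phi(t+1)\Psi(t+1)$ is $\ip{F}{\Psi(s)}$. Subtract this mean, multiply by $\Phi(t+1)$, and apply \eqref{Eq: Smoothing} on $[t,t+1]$. The adjoint estimate is proved in the same way.

(3) Fix $t$, and let $v_s=S(t,s)\phi_{\bar\xi}/\int S(t,s)\phi_{\bar\xi}\,dx$ for $s\ge t$. Then $v_t=\phi_{\bar\xi}$, and $v_s\to\hat\Phi(t)$ in $C^1$ as $s\to\infty$ by (2). Duhamel's formula gives $\partial_sS(t,s)\phi_{\bar\xi}=S(t,s)A_{\xi(s)}\phi_{\bar\xi}$. Together with \eqref{Eq: Smoothing} and (2), this shows that $\|v_s\|_{C^1}\le C$.

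Write $A_{\xi(s)}\phi_{\bar\xi}$ as a multiple of $\phi_{\bar\xi}$ plus a function $F_s$ with $\ip{F_s}{\Psi(s)}=0$. Since $\phi_{\bar\xi}$ is an eigenfunction of $A_{\bar\xi}$, we have $\|F_s\|_\infty\le C|\xi(s)-\bar\xi|$. The multiple of $\phi_{\bar\xi}$ cancels in the derivative of $v_s$, leaving
$$\partial_sv_s=\frac{S(t,s)F_s-v_s\int S(t,s)F_s\,dx}{\int S(t,s)\phi_{\bar\xi}\,dx}.$$
The denominator is comparable to $j(s)/j(t)$, because $\phi_{\bar\xi}\asymp j(s)\Phi(s)$. By (2), $\|\partial_sv_s\|_{C^1}\le C\kappa(s-t)|\xi(s)-\bar\xi|$, and we integrate in $s$. The same argument compares $\Psi/\int\Psi$ with $\psi_{\bar\xi}/\int\psi_{\bar\xi}$. The conditions $\ip{\hat\Phi}{\hat\Psi}=\ip{\phi_{\bar\xi}}{\psi_{\bar\xi}}=1$ then give the estimate for $\hat\Psi$.
\end{proof}

The usual Lasry-Lions computation cannot compare a solution of \eqref{Eq: MFGC} directly with a stationary equilibrium. Indeed, near the boundary $m$ is of order $d$, while the stationary control is of order $1/d$. We apply it to $(\Phi,\Psi)$ instead.

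\begin{lemma}\label{Lem: LL}
Fix $\bar\xi\in\mathcal B$ and let $\delta=\xi-\bar\xi$. There is a locally absolutely continuous function $G$ on $\R$ such that
$$\delta\cdot\big(\cZ_{\xi(t)}(\hat\Phi,\hat\Psi)-Z(\eta_{\bar\xi})\big)\le-G',\qquad|G|\le C(\kappa*|\delta|)^2.$$
\end{lemma}

\begin{proof}
Let $v=-2\nu\log(\Phi/\phi_{\bar\xi})$, $\hat m=\Phi\Psi$, $\bar m=\phi_{\bar\xi}\psi_{\bar\xi}$, $\hat\alpha=\alpha_{\xi(t)}[\Phi]$, and $\bar\alpha=\alpha_{\bar\xi}[\phi_{\bar\xi}]$. Subtracting two instances of \eqref{Eq: Square} gives
$$v_t+\nu\Delta v+\alpha\cdot Dv+\delta\cdot(\zeta+\sigma\alpha)=\tfrac12|\alpha-\hat\alpha|^2-\tfrac12|\alpha-\bar\alpha|^2+\rho(\bar\xi).$$
By \eqref{Eq: Flux}, $\hat m$ and $\bar m$ solve the Fokker-Planck equations with drifts $\hat\alpha$ and $\bar\alpha$. Take $\alpha=\hat\alpha$ and integrate against $\hat m$; then take $\alpha=\bar\alpha$ and integrate against $\bar m$.

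To justify the integrations by parts, insert a cutoff $\chi(x)$ that equals $1$ for $d\ge2\varepsilon$ and $0$ for $d\le\varepsilon$, with $|D\chi|\le C/\varepsilon$. The extra term for $\hat m$ is $\int D\chi\cdot(\nu\hat mDv-v(\nu D\hat m-\hat\alpha\hat m))\,dx$. Locally in time, $v$ is bounded and $\hat mDv$, $D\hat m$, $\hat\alpha\hat m$ are $O(d)$, so this term is $O(\varepsilon)$. The same holds for $\bar m$. Thus $G=\ip{v}{\hat m-\bar m}$ satisfies
$$G'+\delta\cdot\big(\cZ_{\xi(t)}(\hat\Phi,\hat\Psi)-Z(\eta_{\bar\xi})\big)=-\frac12\int_\Omega|\hat\alpha-\bar\alpha|^2(\hat m+\bar m)\,dx\le0.$$
Both densities have mass one, so in $G$ we may replace $v$ by $-2\nu\log(\hat\Phi/\phi_{\bar\xi})$. This function and $\hat m-\bar m$ are both $O(\kappa*|\delta|)$ by Lemma \ref{Lem: Floquet}.
\end{proof}

\subsection{Reduction to Ordinary Differential Equations}

From now on, $T\ge4$ and $(u,m,\mu)$ is the strong solution. Let $\xi(t)=P(Z(\mu(t)))$, extended by constants outside $[0,T]$. Then $\phi=e^{-u/2\nu}$ solves \eqref{Eq: phi}. By \eqref{Eq: Flux}, $m=\phi\psi$, where $\psi(t)=S(0,t)^*(m_0/\phi(0))$. We multiply $\Phi$ by a constant, and divide $\Psi$ by it, so that $\ip{\psi}{\Phi}=1$.

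The function $j$ will measure the rate at which mass leaves. For a number $\theta\in(0,\gamma/6]$ to be chosen below, put
$$E(t)=e^{-\theta t}+\sup_{0\le s\le T}e^{-\theta|t-s|}j(s),\qquad\text{so that}\qquad E(t)\le e^{\theta|t-s|}E(s).$$

\begin{lemma}\label{Lem: Leak}
Assume A\ref{A: Data} and A\ref{A: Price} hold. Then $j\le C$ on $[0,T]$, and
\begin{gather}
-M'=\nu\int_\B|\partial_{\n}\psi|\,dS\asymp j\quad\text{on }[1,T],\label{Eq: Leak}\\
M(T)\asymp j(T),\qquad M(2)\ge c,\qquad M_0-M(2)\le Cj(2),\label{Eq: Ends}\\
\|\psi/j-\hat\Psi\|_{C^1}\le Ce^{-\gamma t},\qquad\|j\phi-M\hat\Phi\|_{C^1}\le CE\quad\text{on }[2,T].\label{Eq: Profiles}
\end{gather}
\end{lemma}

\begin{proof}
By \eqref{Eq: Positivity} and the normalization, $\psi(1)\asymp\Psi(1)$. By comparison, $\psi\asymp\Psi\asymp jd$ on $[1,T]$. Green's formula for $M=\ip{\phi}{\psi}$, with $\phi=1$ and $\psi=0$ on $\B$, now gives \eqref{Eq: Leak}. Since $\phi(T)\asymp1$, we have $M(T)\asymp j(T)$. As $\log j$ is Lipschitz,
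$$M(t)\asymp j(T)+\int_t^Tj\,ds\ge cj(t)\qquad\text{on }[1,T].$$
In particular, $j\le C$ on $[0,T]$.

Write $\phi(0)=S(0,2)\phi(2)+h$, where $0\le h\le C$ by the maximum principle. By \eqref{Eq: Positivity}, $S(0,2)\phi(2)\asymp\ip{\phi(2)}{d}\,d\asymp d\,M(2)/j(2)\ge cd$. Hence
$$M(2)=\int_\Omega m_0\frac{S(0,2)\phi(2)}{\phi(0)}\,dx\ge c\int_\Omega m_0d\,dx,\qquad M_0-M(2)=\int_\Omega\frac{m_0h}{\phi(0)}\,dx\le C\frac{j(2)}{M(2)}\int_\Omega\frac{m_0}{d}\,dx.$$
The last integral is finite by A\ref{A: Data}. This proves \eqref{Eq: Ends}.

The estimate for $\psi$ in \eqref{Eq: Profiles} is Lemma \ref{Lem: Floquet}(2), applied to $F=\psi(1)$. It implies that $a\coloneqq\ip{\phi}{\Psi}$ satisfies $|a-M|\le Ce^{-\gamma t}a\le Ce^{-\gamma t}$. Next,
$$\phi(t)-\phi(T)=\int_t^TS(t,s)A_{\xi(s)}\phi(T)\,ds,\qquad\|A_{\xi(s)}\phi(T)\|_\infty\le C.$$
Lemma \ref{Lem: Floquet}(2) bounds the $C^1$ norm of $\phi(t)-\phi(T)-\ip{\phi(t)-\phi(T)}{\Psi(t)}\Phi(t)$. After multiplication by $j(t)$, it gives
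$$\|j\phi-a\hat\Phi\|_{C^1}\le Cj(t)+C\int_t^T\kappa(s-t)j(s)\,ds\le CE(t).\qedhere$$
\end{proof}

The main step is to show that the price stays close to the stationary price for the current mass. The error is of the order of the exit rate, which will turn out to be much smaller than the distance of the mass from its limit.

\begin{proposition}\label{Prop: Slaving}
Assume A\ref{A: Data}, A\ref{A: Price}, and A\ref{A: Nondegenerate} hold. If $\theta$ is small enough, independently of $T$, then on $[2,T]$ we have
\begin{equation}\label{Eq: Slaving}
|\xi-\xi_M|+\|j\phi-M\phi^M\|_{C^1}+\|\psi/j-\psi^M\|_{C^1}\le CE,
\end{equation}
where $M=M(t)$, and
\begin{equation}\label{Eq: ODE}
M'=-j\big(K(M)+O(E)\big),\qquad\frac{j'}{j}=\frac{R(M)}{2\nu}+O(E).
\end{equation}
\end{proposition}

\begin{proof}
Until $\theta$ is fixed, we write $C_\theta$ for constants that depend on it. Fix $t_0\in[2,T]$ and put $\bar M=M(t_0)$, $\bar\xi=\xi_{\bar M}$, and $\bar z=\bar MZ(\eta_{\bar\xi})$, so that $\bar\xi=P(\bar z)$. For $t\in\R$, define the bounded functions
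$$\delta(t)=\xi(t)-\bar\xi,\qquad z(t)=\bar M\cZ_{\xi(t)}(\hat\Phi(t),\hat\Psi(t)),\qquad e(t)=\xi(t)-P(z(t)).$$

\textit{Estimating $e$:} We claim that
\begin{equation}\label{Eq: Defect}
|e(t)|\le C_\theta E(t_0)e^{\theta|t-t_0|}\qquad\text{for all }t\in\R.
\end{equation}
For $t\in[2,T]$, \eqref{Eq: Profiles} gives $Z(\mu(t))=\cZ_{\xi(t)}(j\phi,\psi/j)=z(t)+O(E(t)+|M(t)-\bar M|)$. By \eqref{Eq: Leak}, $|M(t)-\bar M|\le C_\theta E(t_0)e^{\theta|t-t_0|}$, and the claim follows. For $t<2$, it holds because $e$ is bounded and $E(t_0)\ge e^{-\theta t_0}$. For $t>T$, we have $\xi(t)=P(Z(\mu(T)))$ with $|Z(\mu(T))|\le CM(T)$, and $|z(t)|\le C\bar M$. So
$$|e(t)|\le C\bar M\le Cj(T)+C\int_{t_0}^Tj\,ds\le C_\theta E(t_0)e^{\theta(T-t_0)}.$$

\textit{A weighted estimate:} On bounded sets, $P$ is Lipschitz and strongly monotone. Since $\delta=P(z)-P(\bar z)+e$, we have $c|z-\bar z|^2\le(\delta-e)\cdot(z-\bar z)$ and $|\delta|\le C|z-\bar z|+|e|$. By Young's inequality, there is $C_1>0$ such that
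\begin{equation}\label{Eq: Cocoercive}
|\delta|^2\le C_1\,\delta\cdot(z-\bar z)+C|e|^2.
\end{equation}
Let $w(t)=e^{-3\theta|t-t_0|}$. By Lemma \ref{Lem: LL}, $\delta\cdot(z-\bar z)\le-\bar MG'$. Multiplying \eqref{Eq: Cocoercive} by $w$ and integrating by parts gives
$$\int_\R w|\delta|^2dt\le C\theta\int_\R w(\kappa*|\delta|)^2dt+C_\theta E(t_0)^2\le C\theta\int_\R w|\delta|^2dt+C_\theta E(t_0)^2.$$
The second inequality follows from the Cauchy-Schwarz inequality, because $w(t)\le e^{\gamma|t-s|/2}w(s)$ and $\kappa(r)e^{\gamma|r|/2}$ is integrable. We fix $\theta$ so that $C\theta\le\frac12$, and obtain
\begin{equation}\label{Eq: Weighted}
\int_\R w|\delta|^2dt\le CE(t_0)^2.
\end{equation}

\textit{A pointwise estimate:} We have $\cZ_\xi(\hat\Phi,\hat\Psi)=\cZ_{\bar\xi}(\hat\Phi,\hat\Psi)-(\int\sigma\sigma^*\hat\Phi\hat\Psi\,dx)\,\delta$, and the matrix here is non-negative. Hence Lemma \ref{Lem: Floquet}(3) gives $\delta\cdot(z-\bar z)\le C|\delta|\,(\kappa*|\delta|)$. By \eqref{Eq: Cocoercive}, $|\delta|\le C\kappa*|\delta|+C|e|$ on $\R$. Iterating once,
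$$|\delta|+\kappa*|\delta|\le C\big(\kappa*\kappa*|\delta|+\kappa*|e|+|e|\big).$$
Since $\kappa(r)e^{\gamma|r|/2}\in L^{4/3}(\R)$, Young's convolution inequality gives $(\kappa*\kappa)(r)e^{\gamma|r|/2}\in L^2(\R)$. By \eqref{Eq: Defect} and \eqref{Eq: Weighted}, the right-hand side at $t_0$ is therefore at most $CE(t_0)$.

By Lemma \ref{Lem: Floquet}(3), we conclude that $|\xi-\xi_M|+\|\hat\Phi-\phi^M\|_{C^1}+\|\hat\Psi-\psi^M\|_{C^1}\le CE$ at $t_0$. Together with \eqref{Eq: Profiles}, this gives \eqref{Eq: Slaving}. The equations \eqref{Eq: ODE} follow from \eqref{Eq: Leak} and Lemma \ref{Lem: Floquet}(1), since $\int A_{\xi_M}\phi^Mdx=R(M)/2\nu$.
\end{proof}

\subsection{Asymptotics}

\begin{proof}[Proof of Theorem \ref{Thm: Rates}]
Existence and uniqueness are given by Proposition \ref{Prop: Existence}. By \eqref{Eq: Leak}, $\int_0^Tj\,dt\le C$. Since $\log j$ is Lipschitz, $E(t)\le e^{-\theta t}+C\int_0^Te^{-\theta|t-s|}j(s)\,ds$, and so $\int_0^TE\,dt\le C$. By \eqref{Eq: ODE}, the function
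$$\ell(t)=j(T)\exp\left(-\frac1{2\nu}\int_t^TR(M(s))\,ds\right)$$
is comparable to $j$ on $[2,T]$. With Lemma \ref{Lem: Leak}, this gives
\begin{equation}\label{Eq: Rough}
\ell'=\frac{R(M)}{2\nu}\ell,\qquad-M'\asymp\ell,\qquad M(T)\asymp\ell(T),\qquad M_0-M(2)\le C\ell(2).
\end{equation}

(1) If $R(0)<0$, then $-\ell'\asymp\ell$, so $M(t)\asymp\ell(T)+\int_t^T\ell\,ds\asymp\ell(t)$. Hence $\int_2^T|R(M)-R(0)|\,dt\le C\int_2^T\ell\,dt\le C$ and $\ell(t)\asymp\ell(2)e^{R(0)t/2\nu}$. Finally, $\ell(2)\asymp M(2)\asymp1$.

(2) If $R(M_0)>0$, then $\ell'\asymp\ell$. So $M_0-M(t)\le C\ell(t)$ on $[2,T]$, and the reverse inequality holds on $[3,T]$. As before, $\ell(t)\asymp\ell(T)e^{-R(M_0)(T-t)/2\nu}$. Finally, $M_0=(M_0-M(T))+M(T)\asymp\ell(T)$.

(3) We may assume that $T$ is large. On $[2,T]$, put $Y=\lambda(M-M_*)$ and $J=\lambda K(M_*)j$. The function $\arccot$ is taken with values in $(0,\pi)$.

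\textit{Orders of magnitude:} The ratio $R(M)/(M_*-M)$ lies between two positive constants. By \eqref{Eq: Rough}, $\ell'$ is therefore equal to $(Y^2)'$ times a factor that lies between two positive constants. Let $t_*$ minimize $|Y|$ on $[2,T]$, and let $\ell_*=\ell(t_*)$. Since $Y$ is decreasing, $\ell-\ell_*\asymp Y^2-Y(t_*)^2$.

If $Y(t_*)<0$, then $t_*=2$ and $M_*-M(2)\le M_0-M(2)\le C\ell_*$. If $Y(t_*)>0$, then $t_*=T$ and $M(T)-M_*\le M(T)\le C\ell_*$. So in all cases $|Y(t_*)|\le C\ell_*$. As $Y$ is bounded, it follows that
\begin{equation}\label{Eq: Riccati}
-Y'\asymp\ell\asymp\ell_*+Y^2.
\end{equation}
Thus $\Theta_*\coloneqq\arccot(Y/\sqrt{\ell_*})$ increases at a rate comparable to $\sqrt{\ell_*}$. Since it stays in $(0,\pi)$, we have $\ell_*\le CT^{-2}$ and $\sin\Theta_*\ge c\sqrt{\ell_*}\min\{t-2,T-t\}$. Since $\ell\asymp\ell_*/\sin^2\Theta_*$ and $\ell\le C$, we get
\begin{equation}\label{Eq: Decay}
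Y^2\le CJ\le C\tau^{-2}.
\end{equation}
In particular, $|\ell'/\ell|\le C/\tau\le\theta$ outside a set of bounded measure. Hence $\ell(s)\le Ce^{\theta|t-s|}\ell(t)$, and
\begin{equation}\label{Eq: E}
E\le C(J+e^{-\theta t})\le C\tau^{-2}.
\end{equation}
Now \eqref{Eq: Density Law} follows from \eqref{Eq: Slaving}, since $m=(j\phi)(\psi/j)$.

\textit{The endpoints:} If $M_*=M_0$, then $t_*=2$ and $|Y(2)|\le C\ell_*$. If $M_*<M_0$, then
$$M_0-M_*\le|M(2)-M_*|+C\ell(2)\le C\sqrt{\ell(2)},$$
so $\ell(2)\ge c$. For large $T$, this forces $t_*\ne2$, and then $Y(2)\ge c$ by \eqref{Eq: Riccati}. In the same way, $|Y(T)|\le C\ell_*$ if $M_*=0$, and $Y(T)\le-c$ if $M_*>0$. Consequently, for any $\omega\asymp\sqrt{\ell_*}$,
\begin{equation}\label{Eq: Angles}
\arccot(Y(2)/\omega)=\Theta_0+O(1/T),\qquad\arccot(Y(T)/\omega)=\Theta_1+O(1/T).
\end{equation}
As $\Theta_1-\Theta_0\ge\pi/2$, the rate of increase of $\Theta_*$ shows that $\ell_*\asymp T^{-2}$.

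\textit{An almost conserved quantity:} By Taylor's formula and \eqref{Eq: Decay}-\eqref{Eq: E}, the equations \eqref{Eq: ODE} become
\begin{equation}\label{Eq: Liouville}
Y'=-J\big(1+O(\sqrt J+e^{-\theta t})\big),\qquad J'=J\big(-2Y+O(J+e^{-\theta t})\big).
\end{equation}
Therefore $|(J-Y^2)'|\le CJ(J+e^{-\theta t})$. Let $t_1=\max\{t_*,\sqrt T\}$. Then $\Theta_*(t_1)=\pi/2+O(T^{-1/2})$, so $Y(t_1)^2\le C\ell_*/T$ and $J(t_1)\asymp\ell_*$. We may thus define $\omega>0$ by $\omega^2=J(t_1)-Y(t_1)^2$. It satisfies $\omega\asymp1/T$ and $J\asymp\omega^2+Y^2$.

For $s$ between $t_1$ and $t$, the monotonicity of $Y$ gives $J(s)\le CJ(t)$. Also
$$\left|\int_{t_1}^tJ\,ds\right|\le C|Y(t)-Y(t_1)|\le C\sqrt{J(t)}\le\frac C\tau,\qquad\left|\int_{t_1}^te^{-\theta s}ds\right|\le Ce^{-\theta\min\{t,\sqrt T\}}\le\frac C\tau.$$
Integrating the bound on $(J-Y^2)'$ from $t_1$ to $t$, we obtain
\begin{equation}\label{Eq: Conserved}
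J=(\omega^2+Y^2)\big(1+O(1/\tau)\big).
\end{equation}

\textit{Conclusion:} Let $\Theta=\arccot(Y/\omega)$. By \eqref{Eq: Liouville} and \eqref{Eq: Conserved}, $\Theta'=\omega(1+O(1/\tau))$. Integrating over $[2,T]$ and using \eqref{Eq: Angles} gives $\omega=\omega_T(1+O(T^{-1}\log T))$. Integrating from the nearer endpoint then gives
$$\Theta(t)=\Theta_T(t)+O(T^{-1}\log\tau),$$
where we have used $T^{-1}\log T\le C\tau^{-1}\log\tau$. For $2\le t\le T-2$, both $\sin\Theta$ and $\sin\Theta_T$ are at least $c\tau/T$, the former by \eqref{Eq: Decay}. The mean value theorem yields
$$Y=\omega\cot\Theta=\omega_T\cot\Theta_T+O\left(\frac{\log\tau}{\tau^2}\right),\qquad J=\frac{\omega_T^2}{\sin^2\Theta_T}\left(1+O\left(\frac{\log\tau}{\tau}\right)\right).$$
With \eqref{Eq: Liouville}, these are \eqref{Eq: Mass Law} and \eqref{Eq: Exit Law}.

Finally, let $M_*>0$. By \eqref{Eq: Slaving} and \eqref{Eq: Decay}-\eqref{Eq: E}, the function $j(\phi-1)-M_*\phi^{M_*}$ is $O(1/\tau)$ in $C^1$. It vanishes on $\B$, so it is $O(\phi^{M_*}/\tau)$ pointwise. Hence
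$$\phi=1+\frac{\lambda M_*K(M_*)}{J}\,\phi^{M_*}\big(1+O(1/\tau)\big),$$
and \eqref{Eq: Value Law} follows by taking logarithms.
\end{proof}

\begin{remark}\label{Rmk: Strictness}
Without interaction, there need not be a plateau. Take $\zeta=0$ and $\sigma=0$, and add a constant to $f$ so that $\rho=0$. Then $\hat\Psi=\psi_{P(0)}$ and $j$ is constant. Lemma \ref{Lem: Leak} gives $M'=-j(K+O(e^{-\gamma t}))$ for a constant $K>0$, with $M(2)=M_0+O(j)$ and $M(T)=O(j)$. Hence $M(sT)\to(1-s)M_0$. This Lagrangian satisfies A\ref{A: Continuity}-\ref{A: Growth} and is monotone, so Theorem \ref{Thm: Mass} fails without the strictness in A\ref{A: Monotone}.
\end{remark}

\end{document}
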